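# A Simple Proof of Corrected Bias and Variance Formulas for Kernel Adjusted Conditional Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We revisit the theorem of Chakhchoukh and Yahia on the bias and variance of the kernel adjusted conditional density estimator. The theorem is false as printed, and we give an elementary proof of a corrected version. We assume local smoothness, finite second moments, and bounded kernels and densities, with a fixed scale parameter and with location parameter $EX$. The proof covers the whole bandwidth range $h\to0$, $nh^2\to\infty$. One second moment inequality reduces the estimator to averages of independent variables, and asymptotic normality follows at once. Examples show why the statement must be changed.*

**Key words:** Conditional Density Estimation, Adjusted Kernel, Mean Squared Error.

**AMS Subject Classifications:** 62G07, 62G20

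## 1. Introduction

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)$ with a joint density, and let $f$ be the density of $X$. We wish to estimate the conditional density $f(y|x)$ at a fixed point with $f(x)>0$. Write $g(u,v)=f(v|u)$. The symbols $g,g_1,g_{11},g_{22}$, without arguments, denote the values at $(x,y)$ of this function and its partial derivatives. For a kernel $K$, put
$$K_h=h^{-1}K(\cdot/h),\qquad \mu(K)=\int K^2,\qquad \eta_K^2=\int t^2K(t)\,dt .$$

The double kernel estimator goes back to Rosenblatt [9]. Hyndman et al. analysed it in [7], and Fan et al. gave a local polynomial version in [4]. With a kernel $K_a$ for $X$ and a kernel $H_h$ for $Y$, its leading bias and variance are (see [7], [5])
$$\frac{a^2\eta_K^2}{2}\Big(2\frac{f'(x)}{f(x)}g_1+g_{11}\Big)+\frac{h^2\eta_H^2}{2}g_{22}
\qquad\text{and}\qquad \frac{\mu(K)\mu(H)\,g}{nah\,f(x)}. \tag{1}$$

Srihera and Stute proposed in [10] to use a shifted and rescaled estimate of $f$ as the kernel. Eichner and Stute applied this idea to regression in [3], and Chakhchoukh and Yahia applied it to conditional densities in [1]. Theorem 2.1 of [1] asserts a bias $h^2B_*+O(h^3)$ and a variance $\rho_*^2/(nh^2)+O(1/h)$, where $\sigma$ is the scale parameter and
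$$B_*=\frac{2f'(x)g_1+f(x)g_{11}\operatorname{var}(X)}{2\sigma^2f(x)},\qquad
\rho_*^2=\frac{\sigma g\,\mu(K)}{f^2(x)}\int f^2 . \tag{2}$$

That statement cannot be proved as it stands. It needs the following corrections.

* The bias must include the effect of smoothing in $y$, and $\operatorname{var}(X)$ must multiply both terms of $B_*$.
* The variance must have $f(x)$ in place of $f^2(x)$, and $\mu(H)$ in place of $\mu(K)$. The printed remainder $O(1/h)$ exceeds the main term. We prove the stronger bound $o(1/(nh^2))$.
* The bias remainder is $o(h^2)$. With more regularity it is $O(h^3+1/n)$.
* Local assumptions on the densities do not suffice. We assume in addition that $f$ and $g(\cdot,\cdot)$ are bounded.

The only earlier argument for this estimator that we know is the one in [1]. It uses the consistency theorem of [10], a predictable quadratic variation and a U-statistic of degree three. For normality it adds a Hájek projection, arguments from [3] and a martingale limit theorem.

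In this paper those tools are replaced by one inequality, (10) below, which serves for the bias, the variance and the limit law. It follows from the Cauchy–Schwarz inequality and a count of covariances of the kind introduced by Hoeffding [6]. We also control the random denominator. In [1] it is replaced by its limit in probability, which does not justify a statement about moments. For this step we quote an elementary inequality of Maurer [8]. Conditioning on the $X_i$ is already used in [1], and linearizing a ratio about the ratio of expectations is standard (see Doukhan and Lang [2]).

Section 2 contains the corrected theorems and their proofs. Section 3 contains the counterexamples, which the proofs do not use.

## 2. Main Results

### 2.1. The estimator

Fix $\sigma>0$ and take $\theta=EX$, as in the variance calculation and the limit theorem of [1]. We do not treat the substitution of the sample mean for $\theta$, which is also mentioned there, or a data-driven $\sigma$. Put $a=h/\sigma$ and
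$$k(u,z)=\frac{\sigma}{h^2}K\Big(\frac{\sigma x-\sigma u+\theta h-hz}{h^2}\Big),\qquad k_{ij}=k(X_i,X_j),\qquad Z_i=H_h(y-Y_i). \tag{3}$$
The estimator of [1] is
$$\hat f_n(y|x)=\frac{\sum_{i,j=1}^n k_{ij}Z_i}{\sum_{i,j=1}^n k_{ij}}, \tag{4}$$
with $0/0=0$. The normalizing factor $h^{-1}$ in $H_h$, which is not printed in [1], is understood.

Let $V$ and $W$ have densities $K$ and $H$, with $X,V,W$ independent. For fixed $z$, the function $k(\cdot,z)$ is the density of $x+a(\theta-z-hV)$. Therefore
$$\ell(u):=Ek(u,X)\quad\text{is the density of}\quad U:=x+a(\theta-X-hV). \tag{5}$$
Equivalently, with $f_h=K_h*f$,
$$\ell(u_t)=f_h(t)/a,\qquad\text{where } u_t=x+a(\theta-t). \tag{6}$$
We shall show that $k_{ij}$ may be replaced in (4) by $\ell_i:=\ell(X_i)$. The result is a classical estimator with kernel $f_h(\theta+\cdot)$, so the correct constants can be anticipated from (1).

### 2.2. Asymptotic properties

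We work under the following assumptions.

$(A_1)$: $EX^2<\infty$.

$(A_2)$: $f(x)>0$, and $f$ is continuously differentiable near $x$.

$(A_3)$: $g(\cdot,\cdot)$ is twice continuously differentiable near $(x,y)$.

$(A_4)$: $K$ and $H$ are bounded symmetric probability densities with finite third absolute moments.

$(A_5)$: $h\to0$ and $nh^2\to\infty$.

$(A_6)$: $f$ and $g(\cdot,\cdot)$ are bounded.

Assumptions $(A_1)$–$(A_5)$ are those of [1], with the kernel conventions of its introduction and with $(A_3)$ read in both variables. The condition $EY^2<\infty$ of [1] is not needed. Assumption $(A_6)$ is added, and Section 3 shows that neither half of it can be deleted.

**Theorem 2.1.** *Let $\sigma>0$ be fixed and $\theta=EX$. Under $(A_1)$–$(A_6)$,*
$$E\hat f_n(y|x)-f(y|x)=h^2B+o(h^2),\qquad
B=\frac{\operatorname{var}(X)}{2\sigma^2}\Big(2\frac{f'(x)}{f(x)}g_1+g_{11}\Big)+\frac{\eta_H^2}{2}g_{22}, \tag{7}$$
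*and*
$$\operatorname{var}\hat f_n(y|x)=\frac{\rho^2+o(1)}{nh^2},\qquad
\rho^2=\frac{\sigma f(y|x)\mu(H)}{f(x)}\int f^2 . \tag{8}$$
*In particular, the estimator is consistent in mean square, with $AMSE=h^4B^2+\rho^2/(nh^2)$.*

*Suppose also that $E|X|^3<\infty$, that $f'$ is Lipschitz near $x$, and that the second derivatives of $g$ are Lipschitz near $(x,y)$. Then the remainder in (7) is $O(h^3+1/n)$.*

**Proof.** Throughout, $n$ is large, $c$ and $C$ are positive constants independent of $n$, and $\|\cdot\|_p$ is the $L^p$ norm. We have $k\le C/h^2$, $\ell\le C/h$ and $0\le Z_i\le C/h$. Also $f_h\le\sup f$, and $f_h\to f$ in $L^1$, hence in $L^2$. Set
$$d=E\ell_1=Ef(U),\qquad m=E(\ell_1Z_1)/d .$$
By bounded convergence, $d\to f(x)$.

*Step 1: the centring constant.* By (5),
$$d\,(m-g)=E\psi(U-x,-hW),\qquad \psi(s,t)=f(x+s)\{g(x+s,y+t)-g\}.$$
Multiplying the Taylor expansions of the two factors gives
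$$\psi(s,t)=f(x)(g_1s+g_2t)+\{f'(x)g_1+\tfrac12f(x)g_{11}\}s^2+b\,st+\tfrac12f(x)g_{22}t^2+(s^2+t^2)\,\omega(s,t),$$
where $b$ is a constant and $\omega\to0$ at the origin. Since $\psi$ is bounded, so is $\omega$.

The variables $U-x$ and $hW$ are independent and centred, with variances $a^2(\operatorname{var}X+h^2\eta_K^2)$ and $h^2\eta_H^2$. Their squares are at most $Ch^2(1+X^2+V^2+W^2)$. Dominated convergence therefore yields
$$m=g+h^2B+o(h^2). \tag{9}$$
Under the additional assumptions, $|\omega(s,t)|\le C(|s|+|t|)$ and $d=f(x)+O(h)$, so the remainder in (9) is $O(h^3)$.

*Step 2: the comparison inequality.* For bounded variables $\varphi_i=\varphi(X_i,Y_i)$, where $\varphi$ may depend on $n$, let
$$S=\frac1{n^2}\sum_{i,j}k_{ij}\varphi_i,\qquad S^0=\frac1n\sum_i\ell_i\varphi_i .$$
We claim that if $E(\varphi_1^2|X_1=u)\le\lambda\{1+(u-x)^2/h^2\}$ for all $u$, then
$$E(S-S^0)^2\le\frac{C\lambda}{n},\qquad \operatorname{var}S^0\le\frac{C\lambda}{nh}. \tag{10}$$

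By (3), the function $u\mapsto k(u,u)$ is $\sigma/(\sigma+h)$ times the density of $x+h(\theta-x-hV)/(\sigma+h)$. This density and $\ell$ both have second moment $O(h^2)$ about $x$. Since $f$ is bounded,
$$Ek_{11}\varphi_1^2\le C\lambda,\qquad Ek_{12}\varphi_1^2=E\ell_1\varphi_1^2\le C\lambda. \tag{11}$$
As $\ell\le C/h$, this gives the second half of (10).

For the first half, write $n^2(S-S^0)=\sum_{i,j}r_{ij}$ with $r_{ij}=(k_{ij}-\ell_i)\varphi_i$. By (11), $Er_{ij}^2\le C\lambda/h^2$ for all $i,j$. In particular, $E(\sum_ir_{ii})^2\le Cn^2\lambda/h^2$.

For $i\ne j$, the variable $r_{ij}$ has mean zero given all observations except the $j$th. Two off-diagonal terms are therefore orthogonal unless they have the same set of indices or the same second index. There are at most $2n^2$ pairs of the first kind. There are at most $n^3$ further pairs of the second kind, and each contributes
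$$Er_{13}r_{23}=\operatorname{var}E(k_{13}\varphi_1|X_3)\le E\big[E(k_{13}|X_3)\,E(k_{13}\varphi_1^2|X_3)\big]\le C\lambda,$$
because $E(k_{13}|X_3)\le\sup f$. Hence $E(S-S^0)^2\le C\lambda(n^{-1}+n^{-2}h^{-2})$, and (10) follows from $(A_5)$.

We apply (10) three times, with the following notation.

| $\varphi_i$ | $S,\ S^0$ | $ES^0$ | $\lambda$ |
|---|---|---|---|
| $1$ | $D,\ D^0$ | $d$ | $1$ |
| $Z_i-m$ | $N,\ N^0$ | $0$ | $C/h$ |
| $q(X_i)$ | $M,\ M^0$ | $0$ | $Ch^2$ |

Here $q(u)=E(Z_1|X_1=u)-m=Eg(u,y-hW)-m$. The second value of $\lambda$ comes from $E(Z_1^2|X_1)\le h^{-1}\mu(H)\sup g$. The third comes from (9) and the bound $|g(u,v)-g|\le C(|u-x|+|v-y|)$, which holds everywhere by $(A_3)$ and $(A_6)$. Note that $M=E(N|X_1,\dots,X_n)$, and that $\hat f_n(y|x)-m=N/D$ when $D>0$.

*Step 3: the denominator.* For independent nonnegative square integrable variables $\xi_i$ and $t>0$, the inequality of [8] states that
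$$P\Big(\sum\xi_i\le\sum E\xi_i-t\Big)\le\exp\Big(-\frac{t^2}{2\sum E\xi_i^2}\Big). \tag{12}$$
It is Chernoff's bound combined with $e^{-s}\le1-s+s^2/2$ for $s\ge0$.

Fix $\varepsilon>0$ with $\int(f-\varepsilon)_+>3/4$. We show that, outside an event of probability at most $(n+1)e^{-cnh}$,
$$D\ \ge\ \frac1n\sum_i(\ell_i-\varepsilon/a)_+\ \ge\ \frac d2 . \tag{13}$$
Given $X_i$, the sum $n^{-1}\sum_{j\ne i}k_{ij}$ has mean $\ell_i-\ell_i/n\ge\ell_i-\varepsilon/(2a)$, and $E(k_{ij}^2|X_i)\le C/h^3$. By (12), it falls below $(\ell_i-\varepsilon/a)_+$ with probability at most $e^{-cnh}$. A union bound over $i$ gives the first inequality. The second follows from (12) as well, since $E\ell_1^2\le C/h$ and, by (6),
$$E(\ell_1-\varepsilon/a)_+=\int(f_h(t)-\varepsilon)_+f(u_t)\,dt\to f(x)\int(f-\varepsilon)_+>\tfrac34f(x).$$

Let $G=\{D\ge d/2\}$ and $\Delta=1_G/D-1/d$, where $1_G/D=0$ off $G$. Then
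$$\hat f_n(y|x)-m=\frac Nd+N\Delta+R,\qquad R=(\hat f_n(y|x)-m)1_{G^c}. \tag{14}$$
We have $|R|\le C/h\le C\sqrt n$ and $nh\ge\sqrt n$, so (13) gives $\|R\|_2=o(1/n)$. Moreover $|\Delta|\le C\min(1,|D-d|)$. By (10), it follows that $\|\Delta\|_2\le C/\sqrt{nh}$ and $\|\Delta\|_4\to0$.

*Step 4: the bias.* Since $\Delta$ depends only on the $X_i$, (14) gives
$$E\hat f_n(y|x)-m=EM/d+E(M\Delta)+o(1/n). \tag{15}$$
The off-diagonal terms of $M$ have mean zero. Thus $EM=n^{-1}Ek_{11}q(X_1)=O(h/n)$, by (11) and the Cauchy–Schwarz inequality. By (10),
$$|E(M\Delta)|\le\|M\|_2\|\Delta\|_2\le C\sqrt{h/n}\,\big/\sqrt{nh}=C/n .$$
Hence $E\hat f_n(y|x)=m+O(1/n)$. As $1/n=o(h^2)$, Step 1 now proves (7) with both forms of the remainder.

*Step 5: the variance.* The statistic $N^0$ is the average of the independent centred variables $\zeta_i=\ell_i(Z_i-m)$, and $|\zeta_i|\le C/h^2$. By (6),
$$h^2E\ell_1^2Z_1^2=\sigma\iint f_h^2(t)H^2(w)f(u_t)\,g(u_t,y-hw)\,dt\,dw\to f^2(x)\rho^2 .$$
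Since $h^2E\ell_1^2=O(h)$, we obtain
$$nh^2\operatorname{var}(N^0/d)=h^2E\zeta_1^2/d^2\to\rho^2. \tag{16}$$
Also $E(N^0)^4\le n^{-3}E\zeta_1^4+3n^{-2}(E\zeta_1^2)^2\le C(nh^2)^{-2}$. From (14) and (10),
$$\Big\|\hat f_n(y|x)-m-\frac{N^0}{d}\Big\|_2\le C\|N-N^0\|_2+\|N^0\|_4\|\Delta\|_4+\|R\|_2=o\big((nh^2)^{-1/2}\big). \tag{17}$$
Relations (16) and (17) give (8). ■

The limit law needs no further estimates. The case $\kappa=0$ below is Theorem 2.2 of [1], with the variance corrected and $(A_6)$ added.

**Theorem 2.2.** *Let $\sigma>0$ be fixed and $\theta=EX$. Assume $(A_1)$–$(A_6)$ and $(nh^6)^{1/2}\to\kappa<\infty$. Then*
$$(nh^2)^{1/2}\big(\hat f_n(y|x)-f(y|x)\big)\to\mathcal N(\kappa B,\rho^2)\quad\text{in distribution.}$$

**Proof.** The independent centred summands of $(nh^2)^{1/2}N^0/d$ are bounded by $C(nh^2)^{-1/2}\to0$, and their total variance tends to $\rho^2$ by (16). By Lindeberg's theorem, or trivially if $\rho=0$, their sum tends in law to $\mathcal N(0,\rho^2)$. Now apply (17) and (9). ■

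### 2.3. Choice of the smoothing parameters

Suppose that $B\ne0$ and $\rho>0$. The $AMSE$ of Theorem 2.1 is smallest at
$$h_{opt}=\Big(\frac{\rho^2}{2nB^2}\Big)^{1/6},$$
where it equals $3\{\rho^2|B|/(2n)\}^{2/3}$. At this bandwidth $1/n=o(h^3)$, so the last part of Theorem 2.1 gives the remainder $O(h^3)$ announced in [1].

Write $B=\alpha/\sigma^2+\beta$, with $\beta=\eta_H^2g_{22}/2$. Then $\rho^2|B|$ is proportional to $|\alpha/\sigma+\beta\sigma|$. If $\alpha\beta>0$, the best scale is $\sigma_{opt}=(\alpha/\beta)^{1/2}$. It depends on the term $\beta$, which is absent from (2).

## 3. Counterexamples

In the first three examples, $X$ is standard normal, $Y$ is independent of $X$ with density $p$, $y=0$, and $K=H$ is strictly positive. The weights in (4) then sum to one and are independent of the $Y_i$. Hence, for every $n$,
$$E\hat f_n(0|x)=(H_h*p)(0). \tag{18}$$

**Example 3.1 (the constants).** Let $p$ and $H$ be standard normal. All assumptions of [1] hold and $B_*=0$. By (18), however, the bias is
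$$(2\pi)^{-1/2}\{(1+h^2)^{-1/2}-1\}\sim-\frac{h^2}{2\sqrt{2\pi}} .$$
Also $\rho_*^2=\rho^2/f(x)\ne\rho^2$, so the printed variance constant contradicts (8).

**Example 3.2 (two derivatives do not give $O(h^3)$).** Let $H$ be standard normal. Let $p$ be bounded and compactly supported, with $p(v)=p(0)+|v|^{5/2}$ near $0$. Then $(A_1)$–$(A_6)$ hold and $B=B_*=0$. By (18), the bias is asymptotic to $h^{5/2}E|W|^{5/2}$.

**Example 3.3 (unbounded $g$).** Choose $H$ satisfying $(A_4)$ with $H\ge c$ on every interval $[2^j,2^j+2^{-5j}]$, $j\ge1$. Let $p$ be compactly supported, smooth near $0$, and equal to $c(v-1)^{-5/6}$ on $(1,2)$. For $h=2^{-j}$, the interval $[1,1+h^6]$ contributes at least $6c^2$ to (18), while a neighbourhood of $0$ contributes $p(0)+o(1)$. The bias does not even tend to zero.

**Example 3.4 (unbounded $f$).** Let $K=H$ be standard normal, $x=y=0$ and $\sigma=1$. Choose a symmetric density $f\in L^2$ with finite variance, smooth and positive near $0$, such that
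$$f(u)\ge c(u-1)^{-2/5}\ \text{ on }(1,2),\qquad f\ge c\ \text{ on }[2^j,2^j+2^{-11j/5}],\quad j\ge2 .$$
Given $X=u$, let $Y$ be uniform on $[-\frac12,\frac12]$ if $u\in(1,2)$, and uniform on $[-1,1]$ otherwise. Then $g$ is bounded and $B=B_*=0$.

For $h=2^{-j}$, (5) gives $P(1<U<1+2h^2)\ge ch^{11/5}$, and on this event $f(U)\ge ch^{-4/5}$. Also $d\le\|\ell\|_2\|f\|_2\le Ch^{-1/2}$. Thus
$$m-g=\frac{E[f(U)1_{\{1<U<2\}}]}{2d}+O(h^3)\ge ch^{19/10}.$$
For fixed $h$, the law of large numbers for bounded V-statistics and bounded convergence give $E\hat f_n(0|0)\to m$. If $h$ runs through the values $2^{-j}$ slowly enough, then $(A_5)$ holds and the bias is not $O(h^2)$.

**Example 3.5 (the term $1/n$).** Under $(A_1)$–$(A_6)$ we can evaluate (15) more precisely. From the definition of $\Delta$,
$$|\Delta+(D-d)/d^2|\le C\min\{|D-d|,(D-d)^2\}\le C\{|D-D^0|+(D^0-d)^2\}.$$
The fourth moment formula of Step 5 gives $\|D^0-d\|_4^2=O(1/(nh))$. With (10), this shows that $\|\Delta+(D^0-d)/d^2\|_2=o((nh)^{-1/2})$. Also $\|M-M^0\|_2=o(\sqrt{h/n})$. Therefore
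$$n\{E\hat f_n(y|x)-m\}=-\frac{E\ell_1^2q(X_1)}{d^2}+o(1)=-\frac1{d^2}\int f_h^2(t)f(u_t)\frac{q(u_t)}{a}\,dt+o(1).$$
Here $q(u_t)/a$ tends to $g_1(\theta-t)$ and is bounded in absolute value by $C(1+|t|)$. Moreover, $\int(1+|t|)|f_h^2-f^2|\,dt\le C\|f_h-f\|_1^{1/2}\to0$, by the Cauchy–Schwarz inequality and $(A_1)$. Hence
$$n\{E\hat f_n(y|x)-m\}\to\frac{g_1}{f(x)}\int(t-\theta)f^2(t)\,dt .$$

Now let $X$ be standard exponential, let $Y-X$ be standard normal and independent of $X$, and take $(x,y)=(1,0)$. All the assumptions of Theorem 2.1 hold, including the additional ones. We have $g_1\ne0$, and the last integral equals $-1/4$. So when $nh^2\to\infty$ and $nh^3\to0$, the remainder $O(h^3+1/n)$ cannot be replaced by $O(h^3)$.
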